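# A Short Convergence Proof for Error Compensated Proximal SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensation allows distributed stochastic gradient descent (SGD) to converge under biased gradient compression. Qian, Dong, Richtárik and Zhang established the convergence rate of its proximal version for composite convex problems. We give a shorter, self-contained proof of their theorem at full strength. The main change is to subtract the compression error from the point before the proximal step, rather than from the point after it. The one-step estimate then becomes a difference of two squares and leaves a single error term, which we bound by solving one quadratic inequality. All four cases of the theorem follow from one explicit bound, which also improves the dependence on the update probability of the reference point.

## 1. Introduction

Training a regularized convex model on $n$ nodes, each holding $m$ samples, leads to the problem

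$$\min_{x\in\mathbb{R}^d} P(x) := f(x)+\psi(x),\qquad f:=\frac1n\sum_{\tau=1}^n f^{(\tau)},\qquad f^{(\tau)}:=\frac1m\sum_{i=1}^m f_i^{(\tau)}. \tag{1}$$

The losses $f_i^{(\tau)}:\mathbb{R}^d\to\mathbb{R}$ are convex and smooth. The regularizer $\psi:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is proper, closed and convex. We suppose that a minimizer $x^*$ exists, and measure the sampling noise there by

$$\sigma^2:=\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x^*)-\nabla f^{(\tau)}(x^*)\|^2 .$$

Qian, Dong, Richtárik and Zhang [7] proposed error compensated proximal SGD for solving (1) with compressed messages. Our subject is their main result, [7, Theorem 1]. We do not treat the separate result on dual averaging in their appendix.

### 1.1. Earlier analyses

**Error compensation.** The technique goes back to [11]. It is usually analyzed through the virtual iterate $x^j-e^j$, where $e^j$ is the average stored error [12, 13]. The proof in [7] follows this route in four stages:

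- a descent lemma compares the gradient at $x^j$ with the objective at $x^{j+1}$;
- a second lemma bounds the variance at $x^j$;
- two coupled recursions, for the local and the averaged errors, are unrolled and summed;
- the estimates are combined separately in each of four cases.

The later work [8] on variance reduced methods keeps this virtual iterate, with a different Lyapunov function for each class of compressors. Gao et al. [2] obtain a leading term free of the compression parameter for a different method, based on dual averaging. They also note that the actual iterates, including those of a proximal method, can be analyzed directly with weaker guarantees.

**Optimism and pre-proximal points.** Two known ideas lie behind our first lemma. One is to follow the input of the proximal operator, so that the gradient of $f$ and the subgradient of $\psi$ are taken at the same point. Normal map methods are built on this [9]. The other is optimistic online learning, which bounds the regret by the squared errors of a sequence of gradient predictions [3, 10]. The method of [7] is single-step optimistic mirror descent [3] with prediction $-e^j/\gamma$, where $\gamma$ is the stepsize. Lemma 3 is the corresponding regret bound, which we prove directly. Delayed feedback was reduced to optimism in a similar way in [1].

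### 1.2. Contributions

(i) We replace the descent lemma by an identity that holds for every stepsize. Its only error term contains both the sampling noise and the compression error, so no variance lemma is needed.

(ii) We bound this term over the whole run at once, using the triangle inequality and one quadratic inequality. The linear speed up in $n$ follows from the same argument in a different norm, so the coupled recursions disappear.

(iii) We obtain one explicit bound for all $p\in[0,1]$ and both classes of compressors. It holds on a stepsize range containing all four ranges of [7], and it yields the refinement in Corollary 2.

Some ingredients are inherited. The shape of our norm comes from the Lyapunov function in the proof of [7, Lemma 7], and our estimate for the reference point is a variant of [7, (14)]. Splitting off the noise at $x^*$ and balancing the stepsize are standard; see, e.g., [4, 13]. Beyond elementary convex analysis, we quote only the textbook inequality (10).

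## 2. Gradient Compression Methods

A possibly random map $Q:\mathbb{R}^d\to\mathbb{R}^d$ is called a *contraction compressor* with parameter $\delta\in(0,1]$ when

$$\mathbb{E}\|x-Q(x)\|^2\le(1-\delta)\|x\|^2\qquad\text{for all }x\in\mathbb{R}^d. \tag{2}$$

TopK and RandK are examples, with $\delta=K/d$ [12]. The speed up in $n$ is proved under either of the following conditions from [7].

**Assumption 2.1** *For every $x$, the mean of $Q(x)$ is $\delta x$.*

**Assumption 2.2** *On the vectors $v_\tau^j$ compressed in Algorithm 1, $Q$ is deterministic, and for some $\delta'>0$ and all $j\ge0$,*

$$\Big\|\sum_{\tau=1}^n\big(v_\tau^j-Q(v_\tau^j)\big)\Big\|^2\le(1-\delta')\Big\|\sum_{\tau=1}^n v_\tau^j\Big\|^2 .$$

Under Assumption 2.2 we follow the convention of [7] and write $\delta$ for $\min\{\delta,\delta'\}$.

## 3. Error Compensated Proximal SGD

Algorithm 1 is the method of [7], without the communication instructions. Every index, every call to $Q$ and every update of the reference point $w^j$ uses fresh independent randomness.

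> **Algorithm 1: Error compensated proximal SGD [7]**
>
> **Parameters:** stepsize $\gamma>0$, probability $p\in[0,1]$
>
> **Initialization:** $x^0=w^0\in\mathbb{R}^d$, and $e_\tau^0=0$ for all $\tau$
>
> **For** $j=0,1,2,\dots$
>
> 1. Each node $\tau$ draws $i_j^\tau$ uniformly from $\{1,\dots,m\}$ and computes
> $$v_\tau^j=e_\tau^j+\gamma\big(\nabla f_{i_j^\tau}^{(\tau)}(x^j)-\nabla f^{(\tau)}(w^j)\big),\qquad y_\tau^j=Q(v_\tau^j),\qquad e_\tau^{j+1}=v_\tau^j-y_\tau^j .$$
> 2. With $y^j=\frac1n\sum_\tau y_\tau^j$, set $x^{j+1}=\operatorname{prox}_{\gamma\psi}\big(x^j-y^j-\gamma\nabla f(w^j)\big)$.
> 3. Set $w^{j+1}=x^j$ with probability $p$, and $w^{j+1}=w^j$ otherwise.

Here $\operatorname{prox}_{\gamma\psi}(x)$ is the minimizer of $\frac12\|\cdot-x\|^2+\gamma\psi$ [5].

We first derive the relation on which the proof rests. Put

$$e^j:=\frac1n\sum_{\tau}e_\tau^j,\qquad \tilde g^j:=\frac1n\sum_\tau\nabla f^{(\tau)}_{i_j^\tau}(x^j),\qquad r^j:=e^j+\gamma\tilde g^j .$$

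Averaging step 1 over the nodes gives $y^j+\gamma\nabla f(w^j)=r^j-e^{j+1}$. Hence

$$x^{j+1}=\operatorname{prox}_{\gamma\psi}(z^{j+1}+e^{j+1}),\qquad\text{where } z^{j+1}:=x^j-r^j. \tag{3}$$

The optimality condition for (3) reads $z^{j+1}+e^{j+1}=x^{j+1}+\gamma s^{j+1}$ with $s^{j+1}\in\partial\psi(x^{j+1})$. Setting $z^0:=x^0$ and $s^0:=0$, we obtain for all $j\ge0$

$$z^j=x^j-(e^j-\gamma s^j),\qquad z^{j+1}=x^j-(e^j+\gamma\tilde g^j). \tag{4}$$

Both $z^j$ and $z^{j+1}$ are expressed through the same iterate $x^j$. For $j\ge1$ they differ by $\gamma(\tilde g^j+s^j)$, and $\tilde g^j+s^j$ is an unbiased estimate of a subgradient of $P$ at $x^j$. We therefore never need to compare $x^j$ with $x^{j+1}$.

**Assumption 3.1** *Every $f_i^{(\tau)}$ has an $L$-Lipschitz gradient.*

Let $R:=\|x^0-x^*\|$, $\Delta:=P(w^0)-P(x^*)$ and

$$H(x):=\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x)-\nabla f_i^{(\tau)}(x^*)\|^2 .$$

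When tuning the stepsize we assume $R>0$. If $R=0$, the tuned stepsize is zero, here as in [7], and the iterates stay at $x^*$. All constants hidden in $O(\cdot)$ are absolute.

In the following theorem, (6) and (7) in cases (i) and (ii) are the four statements of [7, Theorem 1].

**Theorem 1** *Let $Q$ be a contraction compressor and let Assumption 3.1 hold. Fix $k\ge1$ and put $\bar x^k:=\frac1k\sum_{j=1}^kx^j$. Consider two cases.*

*(i) With no further assumption, let $N=1$, $\rho=\delta$, $c_0=48$ and $c_1=80$.*

*(ii) With Assumption 2.1 or 2.2, let $N=n$, $\rho=\delta/2$, $c_0=64+304/n$ and $c_1=128+592/n$.*

*In both cases, for all $p\in[0,1]$ and $0<\gamma\le\rho^2/(16L)$,*

$$\mathbb{E}[P(\bar x^k)-P(x^*)]\le\frac1k\Big(\frac{R^2}{2\gamma}+\gamma B\Big),\qquad B:=\frac{3(k+1)\sigma^2}{N\rho}+\frac{4TH(x^0)}{\rho^2}, \tag{5}$$

*where $T:=\sum_{j=0}^k(1-p)^j$. In particular, for $p=0$ some constant stepsize $\gamma\le\delta^2/(c_0L)$ gives*

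$$\mathbb{E}[P(\bar x^k)-P(x^*)]=O\left(\frac{LR^2}{\delta^2k}+\frac{R\sqrt{\sigma^2/(N\delta)+L\Delta/\delta^2}}{\sqrt k}\right), \tag{6}$$

*and for $p>0$ some constant stepsize $\gamma\le\delta^2/(c_1L)$ gives*

$$\mathbb{E}[P(\bar x^k)-P(x^*)]=O\left(\frac1k\Big(\frac{LR^2}{\delta^2}+\frac\Delta p\Big)+\frac{\sigma R}{\sqrt{N\delta k}}\right). \tag{7}$$

Since (5) involves $H(x^0)$ instead of $\Delta$, it also gives a rate that does not depend on the initial objective gap.

**Corollary 2** *In either case of Theorem 1, for $p>0$ some constant stepsize $\gamma\le\delta^2/(c_1L)$ gives*

$$\mathbb{E}[P(\bar x^k)-P(x^*)]=O\left(\frac{LR^2}{k}\Big(\frac1{\delta^2}+\frac1{\delta\sqrt p}\Big)+\frac{\sigma R}{\sqrt{N\delta k}}\right).$$

Thus $p=\delta^2$ already gives a bound of the same order as $p=1$. The corollary applies even when $x^0$ lies outside the domain of $\psi$, where $\Delta=+\infty$.

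# Appendix

## Appendix A. Lemmas 3, 4, and 5

**Normalization.** Translate so that $x^*=0$. Then subtract $\langle\nabla f^{(\tau)}(0),\cdot\rangle$ from each $f_i^{(\tau)}$, and add the average of these linear functions to $\psi$. This preserves $P$, $L$, $\sigma$ and $H$. It also preserves the gradient differences in step 1, and the function $\langle\nabla f(w^j),\cdot\rangle+\psi$ that determines step 2. The run of Algorithm 1 is therefore unchanged, and we may assume

$$x^*=0,\qquad\nabla f^{(\tau)}(0)=0\quad\text{for all }\tau. \tag{8}$$

Now $0\in\partial P(0)=\partial\psi(0)$, so $0$ minimizes both $f$ and $\psi$. From here on, $\tilde g^j,r^j,z^j,s^j$ refer to the normalized problem.

All vectors below are square integrable. This follows by induction from (2), since the gradients and the proximal operator are Lipschitz. We write

$$\mathcal H:=\sum_{j=0}^k\mathbb{E}H(x^j)<\infty .$$

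**Lemma 3** *For every $\gamma>0$,*

$$2\gamma\sum_{j=1}^k\mathbb{E}[P(x^j)-P(0)]+\frac\gamma L\mathcal H\le R^2+\sum_{j=0}^k\mathbb{E}\|r^j\|^2 .$$

A bold letter denotes a tuple $\mathbf u=(u_1,\dots,u_n)$ of vectors, and the plain letter $u$ denotes their average. Let $\theta=1$ in case (i) and $\theta=2/(n+2)$ in case (ii). Define

$$q(\mathbf u):=(1-\theta)\|u\|^2+\frac\theta n\sum_\tau\|u_\tau\|^2,\qquad\text{so that}\qquad\|u\|^2\le q(\mathbf u)\le\frac1n\sum_\tau\|u_\tau\|^2. \tag{9}$$

Let $\xi_\tau^j:=\nabla f^{(\tau)}_{i_j^\tau}(0)$ be the sampling noise at the optimum. The next lemma is the only place where the two cases need different arguments.

**Lemma 4** *For all $j\ge0$,*

$$\mathbb{E}q(\boldsymbol\xi^j)\le\frac{3\sigma^2}N\qquad\text{and}\qquad\mathbb{E}q(\mathbf e^{j+1})\le(1-\rho)\,\mathbb{E}q(\mathbf v^j).$$

**Lemma 5** *For every $\gamma>0$,*

$$\sum_{j=0}^k\mathbb{E}\|r^j\|^2\le\frac{16\gamma^2}{\rho^2}\mathcal H+2\gamma^2B .$$

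## Appendix B. Proofs of Lemmas 3, 4, and 5

### B.1. Proof of Lemma 3

A convex function $\phi$ with $L$-Lipschitz gradient satisfies, for all $x,y$ [6, Theorem 2.1.5],

$$\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle. \tag{10}$$

Take $(x,y)=(x^j,0)$ and average over $\phi=f_i^{(\tau)}$. This gives

$$\langle\nabla f(x^j),x^j\rangle\ge f(x^j)-f(0)+\frac{H(x^j)}{2L}.$$

For $j\ge1$ we also have $\langle s^j,x^j\rangle\ge\psi(x^j)-\psi(0)$. For $j=0$ we have $s^0=0$ and $f(x^0)\ge f(0)$.

Squaring the two equalities in (4) and subtracting gives

$$2\gamma\langle\tilde g^j+s^j,x^j\rangle=\|z^j\|^2-\|z^{j+1}\|^2+\|r^j\|^2-\|e^j-\gamma s^j\|^2 .$$

Drop the last term and take expectations, which replaces $\tilde g^j$ by $\nabla f(x^j)$ on the left. Now insert the lower bounds above and sum over $j=0,\dots,k$. Since $\|z^0\|=R$, the lemma follows. ∎

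### B.2. Proof of Lemma 4

By (8), the vectors $\xi_1^j,\dots,\xi_n^j$ have mean zero, and they are independent. Hence $\mathbb{E}q(\boldsymbol\xi^j)=\big(\frac{1-\theta}n+\theta\big)\sigma^2$. This equals $\sigma^2$ in case (i) and $3\sigma^2/(n+2)$ in case (ii).

For the second claim, condition on $\mathbf v^j$. By (2), passing from $\mathbf v^j$ to $\mathbf e^{j+1}$ contracts the second term of $q$ by the factor $1-\delta$ in expectation. In case (i) the first term is absent, and under Assumption 2.2 it contracts by the same factor.

Under Assumption 2.1, the vectors $e_\tau^{j+1}$ are independent with means $(1-\delta)v_\tau^j$. By (2), their variances are at most $\big((1-\delta)-(1-\delta)^2\big)\|v_\tau^j\|^2\le\delta\|v_\tau^j\|^2$. Therefore

$$\mathbb{E}\big[\|e^{j+1}\|^2\mid\mathbf v^j\big]\le(1-\delta)\|v^j\|^2+\frac\delta{n^2}\sum_\tau\|v_\tau^j\|^2 .$$

Since $(1-\theta)/n=\theta/2$, we conclude that

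$$\mathbb{E}\big[q(\mathbf e^{j+1})\mid\mathbf v^j\big]\le(1-\delta)q(\mathbf v^j)+\frac\delta2\cdot\frac\theta n\sum_\tau\|v_\tau^j\|^2\le\Big(1-\frac\delta2\Big)q(\mathbf v^j).\qquad∎$$

### B.3. Proof of Lemma 5

On random sequences $\mathbf u=(\mathbf u^0,\dots,\mathbf u^k)$, consider the Hilbert norm given by $|\mathbf u|^2:=\sum_{j=0}^k\mathbb{E}q(\mathbf u^j)$. Put

$$a_\tau^j:=\nabla f^{(\tau)}_{i_j^\tau}(x^j)-\xi_\tau^j,\qquad b_\tau^j:=\nabla f^{(\tau)}(w^j),$$

$$A:=\gamma(|\mathbf a|+|\mathbf b|),\qquad U:=|\mathbf e+\gamma\boldsymbol\xi|+A .$$

Then $\mathbf v=\mathbf e+\gamma\boldsymbol\xi+\gamma\mathbf a-\gamma\mathbf b$, and $r^j$ is the average of the tuple $\mathbf e^j+\gamma\boldsymbol\xi^j+\gamma\mathbf a^j$. The triangle inequality and (9) give

$$|\mathbf v|\le U\qquad\text{and}\qquad\sum_{j=0}^k\mathbb{E}\|r^j\|^2\le U^2 .$$

It remains to bound $U$. The sequences $\mathbf e$ and $\boldsymbol\xi$ are orthogonal, because $\boldsymbol\xi^j$ has mean zero and is independent of $\mathbf e^j$. Moreover, Lemma 4 and $\mathbf e^0=0$ give $|\mathbf e|^2\le(1-\rho)|\mathbf v|^2$. Hence

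$$(U-A)^2=|\mathbf e|^2+\gamma^2|\boldsymbol\xi|^2\le(1-\rho)U^2+\gamma^2|\boldsymbol\xi|^2 .$$

Expanding the square yields $\rho U^2\le2AU+\gamma^2|\boldsymbol\xi|^2$. Using $2AU\le\frac\rho2U^2+\frac2\rho A^2$ and the noise bound of Lemma 4, we get

$$U^2\le\frac{4A^2}{\rho^2}+\frac{6\gamma^2(k+1)\sigma^2}{N\rho}. \tag{11}$$

To bound $A$, note that (9) and Jensen's inequality give $|\mathbf a|^2\le\mathcal H$ and $|\mathbf b|^2\le\sum_{j=0}^k\mathbb{E}H(w^j)$, where the second bound uses (8). By step 3 of the algorithm, $\mathbb{E}H(w^{j+1})=p\,\mathbb{E}H(x^j)+(1-p)\,\mathbb{E}H(w^j)$. Therefore

$$\sum_{j=0}^k\mathbb{E}H(w^j)=\sum_{j=0}^k\Big((1-p)^jH(x^0)+\sum_{l<j}p(1-p)^{j-1-l}\,\mathbb{E}H(x^l)\Big)\le TH(x^0)+\mathcal H .$$

Thus $A^2\le2\gamma^2\big(2\mathcal H+TH(x^0)\big)$, and substituting this into (11) proves the lemma. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 2

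If $\gamma\le\rho^2/(16L)$, then $16\gamma^2/\rho^2\le\gamma/L$. So the $\mathcal H$ term of Lemma 3 absorbs that of Lemma 5, and

$$2\gamma\sum_{j=1}^k\mathbb{E}[P(x^j)-P(x^*)]\le R^2+2\gamma^2B .$$

Convexity of $P$ now gives (5).

Let $c=c_0$ if $p=0$ and $c=c_1$ if $p>0$. Choose

$$\gamma=\min\Big\{\frac{\delta^2}{cL},\ \frac R{\sqrt{2B}}\Big\},$$

where the second entry is $+\infty$ if $B=0$. This stepsize is allowed in (5), because $c\ge16$ in case (i) and $c\ge64$ in case (ii). Since $c\le720$ and $\rho\ge\delta/2$,

$$\mathbb{E}[P(\bar x^k)-P(x^*)]\le\frac{cLR^2}{2\delta^2k}+\frac{R\sqrt{2B}}k=O\left(\frac{LR^2}{\delta^2k}+\frac{\sigma R}{\sqrt{N\delta k}}+\frac{R\sqrt{TH(x^0)}}{\delta k}\right). \tag{12}$$

Averaging (10) with $(x,y)=(0,x^0)$ gives $H(x^0)\le2L\big(f(x^0)-f(0)\big)\le2L\Delta$, where the last step uses that $0$ minimizes $\psi$.

If $p=0$, then $T=k+1\le2k$, and (12) gives (6).

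If $p>0$, then $T\le1/p$, and (7) follows from (12) and

$$\frac R\delta\sqrt{\frac{2L\Delta}p}\le\frac{LR^2}{2\delta^2}+\frac\Delta p .$$

This proves Theorem 1.

Finally, Assumption 3.1 gives $H(x^0)\le L^2R^2$. Inserting this and $T\le1/p$ into (12) proves Corollary 2. ∎
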